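# Overshooting AdaBoost: Exponentially Fewer Rounds and Examples from a Larger Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** AR-Boost adds a positive constant to AdaBoost's step. It was proposed as a way to converge faster, to overfit less and to relax the weak learning assumption. We prove that overshooting has all three effects when it starts at the intercept and then decays. With a large intercept and any learning rate in $(1,\frac32]$, AdaBoost needs the weak learning assumption only on the *core* of the sample, the part left after pure rules are removed. It therefore fits $n$ examples of any decision list on $p$ variables with $O(p+\log\log n)$ stumps. Every step-size rule that never overshoots needs $2^{\Omega(p)}$ rounds in the worst case, whatever its intercept. Generalization has the same transition at learning rate 1. On a noise-free problem with $k$ relevant features, overshooting learns from $O(k^2)$ examples, while shrinkage, early stopping, $\ell_1$ penalties and margin maximization still fail with $2^{\Omega(k)}$.

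## 1 Introduction

Boosting builds an accurate classifier as a weighted vote of simple ones. The theory of AdaBoost [1,2] rests on the weak learning assumption: every weighting of the sample admits a base classifier with edge at least $\gamma$. When $\gamma$ is small, two things go wrong: (1) training is slow, and (2) irrelevant features win rounds by chance, so the vote overfits. Both happen for targets as simple as decision lists, where $\gamma$ can be exponentially small.

The usual remedies for overfitting make AdaBoost more cautious. Saha *et al.* [3] went the other way. Their AR-Boost takes the step that minimizes the exponential loss and then goes further by a constant. They argued that this speeds up convergence, reduces overfitting and relaxes the weak learning assumption. Their bounds do not show an advantage over AdaBoost, and a comparison of single steps cannot, since AdaBoost's step is already the best one. This leaves a basic question. Can the step size change *what boosting is able to learn efficiently*?

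We show that it can. We keep AdaBoost's weak learner, example weights and final vote. We only overshoot the intercept and let the overshoot decay in later rounds, which a constant learning rate slightly above 1 does automatically. Table 1 shows the consequences for stumps.

**Table 1.** Boosting stumps on decision lists. In the second row there are $k$ relevant and $2^{k/100}$ irrelevant features.

| | Learning rate $\le1$, any intercept | Fixed learning rate in $(1,\frac32]$, large intercept |
|---|---|---|
| Worst-case rounds on $p$ variables | $2^{\Omega(p)}$, already for $n=O(p)$ | $O(p+\log\log n)$ |
| Test error for $Ck^2\le n\le2^{k/200}$ | $\Omega(1)$ at every stopping time | $O(k^2/n)$ after $O(k)$ rounds |

The mechanism is an oscillation. After a large overshoot, one class carries almost all the weight. The weak learner must get that class right, and it then picks up as many examples of the other class as it can. These examples receive so large a margin that they drop out, and the next overshoot swaps the two classes. AdaBoost thus performs greedy covering, in the manner of Rivest [4], until the overshoot dies down. It then boosts normally on what is left.

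Section 2 reviews related work. Section 3 presents the algorithm, and Section 4 bounds its training and generalization error. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Background and Related Work

The sample is $(x_i,y_i)$, $i=1,\dots,n$, with $y_i\in\{\pm1\}$. The base class $H$ consists of $\pm1$-valued classifiers, contains the constants and is closed under negation. We write $H_r$ for the decision trees of depth at most $r$ on Boolean features, so $H_1$ is the class of stumps. If a single $h\in H$ fits the sample, the first round finds it and we output it. We assume from now on that none does.

Let $L(F)=\sum_i e^{-y_iF(x_i)}$. If $L(F)<1$, then $\mathrm{sign}(F)$ has no training error. A run starts from a constant $F_0$, the intercept. In round $t\ge1$, the weak learner returns some $h_t\in H$ of least error $\varepsilon_t$ under weights proportional to $e^{-y_iF_{t-1}(x_i)}$. Then
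$$F_t=F_{t-1}+\alpha_th_t,\qquad \alpha_t=a_t+\lambda_t,\qquad a_t=\tfrac12\log\tfrac{1-\varepsilon_t}{\varepsilon_t}.\tag{1}$$
We call $\lambda_t$ the *overshoot* and $\tanh a_t=1-2\varepsilon_t$ the *edge*. The intercept is round 0 of (1), with $F_{-1}=0$ and $h_0\equiv1$. AdaBoost has $\lambda_t=0$, learning rate $\nu$ means $\alpha_t=\nu a_t$, and AR-Boost has a constant $\lambda_t>0$.

The *margin* of a set of examples is $\min_D\max_{h\in H}\mathsf E_D[yh(x)]$, where $D$ ranges over distributions on that set. AdaBoost fits a sample of margin $\gamma$ in $O(\gamma^{-2}\log n)$ rounds [1]. Alon *et al.* [5] and Prairie and Tan [6] use fewer weak hypotheses under structural assumptions, with algorithms quite different from AdaBoost. Mukherjee *et al.* [7] gave a nonseparable sample on which approaching the optimal *loss* takes exponentially many rounds. Our lower bounds concern classification error on separable data.

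Most work on AdaBoost's step makes it smaller. Examples are restricted steps with early stopping [8], shrinkage [9], $\ell_1$ regularization [10] and subtraction of a target margin [11]. SAMME [12] adds a constant to the step, to account for the number of classes.

The closest work is that of Hatano and Warmuth [13]. They showed that AdaBoost can need $\Omega(k^2\log n)$ rounds on $k$-literal disjunctions. They also showed that modified updates, which exploit one-sided hypotheses, match the $O(k\log n)$ of greedy covering. Esposito and Saitta [14] also compared boosting with covering. The link between the two is thus not new. What we add is that the step size alone produces covering, and that the gain is exponential in both rounds and examples.

Large steps are known to accelerate gradient descent [15,16], and they can improve kernel regression [17]. For separable classification, the large-step guarantee of Zhang *et al.* [18] still needs $1/\gamma^2$ steps, where $\gamma$ is the Euclidean margin.

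## 3 Boosting with a Decaying Overshoot

**Algorithm 1.** Overshooting AdaBoost

> **input:** initial overshoot $\lambda>0$, decay $q\in(0,\frac12]$
> $\lambda_0=\lambda$, $F_0=a_0+\lambda_0$ {overshoot the best constant}
> **for** $t=1,\dots,T$ **do**
> &emsp; obtain $h_t$ and $a_t$ as in (1)
> &emsp; choose any $\lambda_t\in[q\lambda_{t-1},\,a_t/2]$
> &emsp; $F_t=F_{t-1}+(a_t+\lambda_t)h_t$
> **end for**
> **output:** $\mathrm{sign}(F_T)$

Two choices are of particular interest. Taking $\lambda_t=q^t\lambda$ gives AR-Boost with a decaying parameter. Taking $\lambda_t=qa_t$ gives AdaBoost with learning rate $1+q$. The next lemma shows that both are allowed.

Let $G_t=F_t-\lambda_th_t$ be the vote without its last overshoot, and write $C_t=L(G_t)$ and $L_t=L(F_t)$.

**Lemma 1.** *For any step sizes and all $t\ge0$,*
$$L_t=C_t\cosh\lambda_t,\qquad L_{t-1}=C_t\cosh a_t,\qquad a_{t+1}\ge|\lambda_t|,\qquad C_{t+1}\le C_t\le n.\tag{2}$$

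*Proof.* Under the weights $e^{-y_iG_t(x_i)}$, the examples that $h_t$ gets right and those it gets wrong each weigh $C_t/2$. Hence $L(G_t+zh_t)=C_t\cosh z$, which gives both identities. Under the weights of $F_t$, one of $\pm h_t$ has error $1/(1+e^{2|\lambda_t|})$, so $a_{t+1}\ge|\lambda_t|$. Finally, $C_{t+1}/C_t=\cosh\lambda_t/\cosh a_{t+1}\le1$ and $C_0\le L(0)=n$. □

In Algorithm 1, convexity gives $\log\cosh\lambda_t\le\frac12\log\cosh a_t$ for $t\ge1$. Therefore
$$\log L_t\le\log L_{t-1}-\tfrac12\log\cosh a_t,\qquad L_t\le\sqrt{C_tL_{t-1}}.\tag{3}$$

### 3.1 Restricting the Weak Learning Assumption to the Core

A *rule* is a set $\{i:h(x_i)=1\}$ with $h\in H$. It is *pure* on a set $U$ of examples if its members in $U$ all have the same label. Call $U$ *stuck* if no rule that meets $U$ is pure on $U$. A union of stuck sets is stuck, so there is a largest one. We call it the *core* $K$, and denote its margin by $\gamma_K$, with $\gamma_K=1$ if $K$ is empty.

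The margin of the core is at least that of the sample. The core is empty whenever the labels follow a decision list with tests in $H$, since the first test to meet $K$ would be pure on $K$.

*Greedy covering* starts from $U_0=\{1,\dots,n\}$. To obtain $U_{t+1}$, it deletes a largest set of the form $A\cap U_t$, with $A$ a rule, all of whose labels equal $(-1)^t$. This set may be empty. By induction, $U_t\supseteq K$ for all $t$. We call an integer $R\ge1$ a *covering time* if, however ties are broken, $U_R$ equals $K$ or contains at most one label.

If the linear span of $H$ has dimension $d$, then $2d$ is a covering time. Indeed, while $U_t\ne K$, one of the next two steps deletes something. The indicator of the deleted rule lies in the span and vanishes on the remaining examples. So each deletion lowers the dimension of the span restricted to those examples.

### 3.2 Why Does Overshooting Help?

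For a run of Algorithm 1, define
$$U_t=\{i:\ h_s(x_i)=(-1)^s\text{ for }s=0,\dots,t\}.$$
These are the examples on which the run has only moved the intercept back and forth. Call $t$ *mixed* if $U_t$ contains both labels. Throughout, $\ell=\log(4n)$.

**Lemma 2.** *Suppose $q^{R+2}\lambda\ge40R\ell$, and let $t\le R+2$ be mixed. Then:*

*(a) $U_0,\dots,U_{t+1}$ is a run of greedy covering.*

*(b) $\lambda_t\le2^{-(t-s)}\lambda_s+\ell$ for all $s\le t$.*

*(c) If $1\le s\le t$ and $i\in U_{s-1}\setminus U_s$, then $y_iF_t(x_i)\ge\lambda_t+\lambda_{s-1}-3t\ell$.*

*(d) The examples outside $U_t$ contribute at most $e^{-\lambda_t-2\ell}$ to $L_t$.*

The proof is in Appendix A.

## 4 Analysis of Overshooting

### 4.1 Training Error

**Theorem 1.** *Let $R$ be a covering time, let $\gamma_K>0$, and suppose*
$$\lambda\ge40\,q^{-(R+2)}\,(R+\gamma_K^{-2})\log(4n).$$
*Then Algorithm 1 has zero training error in every round*
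$$t\ge2\log_2\lambda+16\gamma_K^{-2}\log(4n).$$
*If the core is empty, $t\ge2\log_2\lambda$ suffices.*

*Proof.* By (3), $L_t$ is nonincreasing, so it is enough to bring it below 1. Note that $R+2\le\log_2\lambda$.

*Empty core.* By Lemma 2(a), there is a mixed $t<R$ such that $t+1$ is not mixed. Step $t+1$ then deletes a whole class, so $h_{t+1}$ is correct on all of $U_t$. Under the weights $e^{-y_iF_t(x_i)}$, its mistakes weigh $W_-\le e^{-\lambda_t-2\ell}$ by Lemma 2(d). The other examples weigh $W_+\le L_t\le ne^{\lambda_t}$. Hence $C_{t+1}=2\sqrt{W_+W_-}\le\frac12$.

By (2) and (3), $\log(2L_s)\le\frac12\log(2L_{s-1})$ for all $s>R$. Since $\log(2L_R)\le\lambda+\ell\le2\lambda$, we get $\log(2L_s)\le\frac12$ once $s\ge R+2+\log_2\lambda$. At that point $L_s<1$.

*Nonempty core.* Write $\gamma=\gamma_K$, $t_0=R+2$ and $\mu=\lambda_{t_0}\ge40(R+\gamma^{-2})\ell$. The core contains both labels, since the whole sample is a rule. So by Lemma 2(a) and induction, all rounds up to $t_0$ are mixed. Every $i\notin K$ is deleted in some round $s\le R$. Lemma 2(b) gives $\lambda_{s-1}\ge8(\mu-\ell)$, and Lemma 2(c) then gives
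$$y_iF_{t_0}(x_i)\ge9\mu-8\ell-3(R+2)\ell\ge8\mu .$$

Put $t_1=t_0+\lceil\log_2\mu\rceil$ and $T=t_1+\lfloor16\ell/\gamma^2\rfloor+1$, so that $T-t_0\le\mu$. From $L_{t_0}\le ne^\mu$ and $L_t\le\sqrt{nL_{t-1}}$ we get $\log L_{t_1}\le\log n+1\le\ell$.

Suppose that $L_T\ge1$. By (3), $\sum_{t_0<t\le T}\log\cosh a_t\le2(\mu+\ell)$. Since $\alpha_t\le\frac32a_t\le\frac32(\log\cosh a_t+1)$,
$$\sum_{t_0<t\le T}\alpha_t\le3(\mu+\ell)+\tfrac32\mu\le5\mu .$$
So every $i\notin K$ keeps $y_iF_t(x_i)\ge3\mu$ for $t_0\le t\le T$. These examples carry a fraction at most $ne^{-3\mu}\le\gamma/4$ of the weight. Every round in $(t_0,T]$ therefore has edge at least $\gamma(1-\gamma/4)-\gamma/4\ge\gamma/2$, and hence $\log\cosh a_t\ge\gamma^2/8$. By (3), $\log L_T\le\ell-(T-t_1)\gamma^2/16<0$, a contradiction.

Finally, Lemma 2(b) gives $\mu\le\lambda/4$, so $T\le2\log_2\lambda+16\ell/\gamma^2$. □

The margin of the whole sample does not appear in this bound. Neither $R$ nor $\gamma_K$ has to be known. Given a budget of $T$ rounds, the choice $\lambda=2^{T/4}$ succeeds once $T$ exceeds a constant multiple of $R\log(1/q)+\gamma_K^{-2}\log n$.

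**Corollary 1.** *Fix $q$, let $H=H_r$ on $\{0,1\}^p$, and let $d=\sum_{j\le r}\binom pj$. With a value of $\lambda$ that depends only on $q,d,n$, Algorithm 1 fits in $O(d+\log\log n)$ rounds every sample labeled by a decision list whose tests are conjunctions of at most $r$ literals.*

*Proof.* The core is empty, and $R=2d$ is a covering time. □

Every decision tree with at most $2^r$ leaves, however deep, is such a list [19,20]. So overshooting with trees of logarithmic depth fits all trees of polynomial size in quasi-polynomially many rounds.

### 4.2 Generalization Error

We next consider a decision list hidden among many irrelevant features. From here on, the tests of a decision list are single literals.

**Theorem 2.** *Fix $q$. Let the label be a decision list on $k$ Boolean features with any joint distribution. Let there be $N\ge1$ further features, which are uniform bits independent of each other and of the first $k$. For $\delta\in(0,\frac12)$, put $\Delta=k+\log(nN/\delta)$. There are $\lambda$ and $T=O(\Delta)$, depending only on $q,k,N,n,\delta$, such that Algorithm 1 with stumps has test error $O(\Delta^2/n)$ with probability at least $1-\delta$.*

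*Proof.* Let $j=\lceil2\log_2n\rceil$ and $m=\lceil2\log_2(4N/\delta)\rceil$. The probability that some $m$ examples agree on some $j$ irrelevant features is at most
$$(2N)^jn^m2^{-jm}\le(2N2^{-m/2})^j\le\delta/2.$$
Suppose this does not happen. While both labels remain, each nonempty deletion in greedy covering makes a new feature constant on the remaining examples. After $k+j$ deletions, at least $j$ irrelevant features are constant, so fewer than $m$ examples remain. The core is empty, and hence $R=2(k+j+m)$ is a covering time.

Take the least $\lambda$ allowed by Theorem 1 and $T=\lceil2\log_2\lambda\rceil=O(\Delta)$. The output fits the sample, and it is a linear threshold function of at most $T$ features. These functions label any $2n$ points in at most $\Pi=(k+N+1)^T(2en)^{T+1}$ ways. By the bound of Blumer *et al.* [21], with probability $1-\delta/2$ all of them that fit the sample have error $O(\log(\Pi/\delta)/n)=O(\Delta^2/n)$. □

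## 5 Boosting without Overshoot

Call a run *conservative* if $0\le\alpha_t\le a_t$ for all $t\ge1$. The intercept is arbitrary. The intercept, the steps and the tie-breaking may depend on the data in any way. This covers AdaBoost with every shrinkage schedule.

The first lemma identifies samples on which a conservative run can make no use of its intercept. It is proved in Appendix B.

**Lemma 3.** *Let $H=H_r$ and $M\ge16$. Let $B$ be a subset of the cube that contains at least a quarter of the examples of each class. Suppose that every subcube of codimension at most $r$ either*

*(i) contains examples of both labels, with a ratio of positives to negatives in $[M/16,16M]$, or*

*(ii) is disjoint from $B$ and contains examples of at most one label.*

*Then every conservative run has a time $\tau\le\infty$ such that $F_t$ is constant on $B$ for all $t\le\tau$. If $\tau<\infty$, then $L_\tau\le200n/\sqrt M$, and the value $\beta$ of $F_\tau$ on $B$ satisfies $|\beta|\le\frac12\log(128M)$.*

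We fix an integer $M$ with $\log(\sqrt M/2400)\ge7$, and make no attempt to optimize constants. For $t>\tau$, write $A_t=\sum_{\tau<s\le t}\alpha_s$. The second lemma rests on a standard inequality between step length and loss (cf. [7,11]).

**Lemma 4.** *Let $0<\eta\le\frac14$, and let $m_t$ be the number of rounds in $(\tau,t]$ with edge below $2\eta$. In a conservative run, $L_t$ is nonincreasing for $t\ge0$, and*
$$\log L_t+\eta A_t\le\log L_\tau+3\eta^2m_t.\tag{4}$$

*Proof.* By (2), a round with $a=a_s>0$ and $\alpha=\alpha_s$ lowers $\log L$ by
$$\log\cosh a-\log\cosh(a-\alpha)\ge\tfrac\alpha a\log\cosh a\ge\tfrac\alpha2\tanh a.$$
Here we used the convexity of $\log\cosh$ and the concavity of $\tanh$ on $[0,\infty)$. If $\tanh a\ge2\eta$, the decrease is at least $\eta\alpha$. Otherwise $\eta\alpha\le\eta\,\mathrm{artanh}(2\eta)\le3\eta^2$. A round with $a_s=0$ changes nothing. □

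### 5.1 Training Error

For $f:\{0,1\}^p\to\{\pm1\}$, define $f'$ on $\{0,1\}^{4r}\times\{0,1\}^p$ by placing $4r$ tests in front of $f$. That is, $f'(v,x)=(-1)^j$ if $j$ is the first index with $v_j=1$, and $f'(0,x)=f(x)$. Up to this padding, conservative boosting is slow on *every* function of small margin.

**Theorem 3.** *There are absolute constants $c,\gamma_0>0$ with the following property. Suppose the truth table of $f$ has margin at most $\gamma\in(0,\gamma_0]$ with respect to $H_r$, and let $d=\sum_{j\le r}\binom pj$. Then there is a sample of size $O(rd)$, labeled by $f'$, on which every conservative run with $H_r$ has training error at least $c$ in every round $t\le1/(27\gamma^2)$.*

*Proof.* Take $\gamma_0=2/\log(128M)\le\frac1{12}$. Let $Q$ be a distribution with $|\mathsf E_Q[fh]|\le\gamma$ for all $h\in H_r$. Each label has $Q$-probability at least $\frac13$. The span of $H_r$ has dimension $d$, so by Carathéodory's theorem we may assume that $Q$ has $s\le d+1$ support points.

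For each support point $x$, let $g(x)=\lceil sQ(x)\rceil$, so that $\sum_xg(x)\le2s$. Take $4rg(x)$ copies of $(0,x)$, and $g(x)$ copies of $(e_j,x)$ for each of the $4r$ unit vectors $e_j$. Then replace every positive example by $M$ copies. We have $n\le16Mrs$. So $(0,x)$ makes up a fraction at least $Q(x)/(4M)$ of the sample, and at least $Q(x)/4$ if $f(x)=1$.

We check the hypotheses of Lemma 3 for $B=\{(0,x):Q(x)>0\}$, counting examples before the last replacement. Each class has at least $4rs/3$ examples in $B$ and at most $4rs$ outside it. A subcube that fixes some $v_j=1$, or contains no example, is of type (ii). Any other subcube of codimension at most $r$ contains between $rg(x)$ and $6rg(x)$ examples of each label for every support point $x$ that it admits. It is therefore of type (i).

For $t\le\tau$, the vote is constant on $B$, so its error is at least $1/(12M)$. Now let $\tau<t\le1/(27\gamma^2)$ and $u(x)=f(x)F_t(0,x)$. Setting $v=0$ in a tree leaves a tree of depth at most $r$. Hence
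$$\mathsf E_Q[u]\le\gamma(|\beta|+A_t)\le1+\gamma A_t .$$
Jensen's inequality gives $L_t/n\ge\frac1{12}\exp(-\mathsf E_Q[u\mid f=1])$. Combining this with (4) for $\eta=3\gamma$,
$$\mathsf E_Q[u\mid f=1]\ge\log\frac{\sqrt M}{2400}-27\gamma^2t+3\gamma A_t\ge6+3\gamma A_t .$$
The positive points thus contribute at least $2+\gamma A_t$ to $\mathsf E_Q[u]$. So the negative part $u_-=\max(-u,0)$ satisfies $\mathsf E_Q[u_-]\ge1$. Also $\mathsf E_Q[u_-^2]\le\mathsf E_Q[e^{-u}]\le4ML_t/n\le4M$. By Cauchy–Schwarz, $Q(u<0)\ge1/(4M)$, and the training error is at least $1/(16M^2)$. □

The next lemma is essentially due to Beigel [22]. Appendix C proves it in the form we need.

**Lemma 5.** *For all $b,r\ge1$, some decision list on $8r^2b$ variables has margin at most $2^{-b}$ with respect to $H_r$.*

If $f$ is a decision list, then so is $f'$. This gives the counterpart of Corollary 1.

**Corollary 2.** *For $p/r^2$ sufficiently large, there is a sample of size $O(rp^r)$, labeled by a decision list on $p$ variables, on which every conservative run with $H_r$ has training error at least $c$ for $2^{\Omega(p/r^2)}$ rounds.*

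### 5.2 Generalization Error

Let $k$ be a multiple of 100 and $N=2^{k/100}$. The distribution $P_k$ first draws a *level* $J\in\{1,\dots,k\}$, with probability proportional to $M$ for even levels and to 1 for odd levels. The point $x\in\{0,1\}^{k+N}$ has $x_j=0$ for $j<J$ and $x_J=1$. Its later bits are independent and uniform, and its label is $(-1)^J$. Theorem 2 applies to $P_k$.

A vote of stumps has the form $F(x)=w_0+\sum_{j\ge1}w_j(2x_j-1)$. The next lemma, proved in Appendix D, says that an accurate vote must almost vanish on half of the distribution.

**Lemma 6.** *There is an absolute constant $c>0$ such that the following holds for large $k$. If $\mathrm{sign}(F)$ has error below $c$ under $P_k$, then $|F(x)|\le N^{-2}\sum_{j\ge2}|w_j|$ at every point $x$ of level above $k/2$.*

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for large $k$ and $n\ge Ck^2$, a sample of size $n$ from $P_k$ has the following properties with probability at least $1-1/N$.*

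*(a) Every conservative run with stumps has test error at least $c$ in every round $t\le N^4/5$.*

*(b) If $n\le\sqrt N$, this holds in every round $t\ge0$. It also holds for every maximum-margin vote, and for every minimizer of $L(F)+\kappa\sum_{j\ge1}|w_j|$ with $\kappa>0$.*

*Proof.* Given $J=i$, the literal $x_j=1$ has probability $\frac12$, $1$ or $0$ according as $i<j$, $i=j$ or $i>j$. Consider the whole cube, or any literal other than $x_1=1$. Summing over levels shows that its positive and negative parts both have probability $\Omega(1/k)$, in a ratio within $[M/3,3M]$.

By Chernoff's bound, with probability $1-1/(2N)$ all of these $O(N)$ sample counts are within a factor $\frac32$ of their means, and at least $n/4$ examples have level above $k/2$. Then Lemma 3 applies with $B=\{x_1=0\}$.

For $n\le\sqrt N$ we need one more event. Let $z_i\in\{\pm1\}^N$ hold the irrelevant bits of example $i$, and let $v=\sum_ly_lz_l$, so that $\|v\|_1\le nN$. Then $y_i\langle v,z_i\rangle$ equals $N$ plus a sum of $(n-1)N$ independent signs. By Hoeffding's inequality, it is at least $N/2$ for all $i$, except with probability $ne^{-N/(8n)}\le1/(2N)$. On this event, every weighting of the sample admits a stump on an irrelevant feature with edge at least $1/(2n)$.

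For $t\le\tau$, the vote is constant on $B$, so its test error is at least $1/(2M+2)$. Now let $t>\tau$ and $\eta=N^{-2}$. Since $F_\tau$ is constant on $B$, the coefficients of $F_t$ satisfy $\sum_{j\ge2}|w_j|\le A_t$. If the test error is below the constant of Lemma 6, that lemma gives $L_t\ge\frac n4e^{-\eta A_t}$. Since $L_\tau\le n/8$, inequality (4) yields $\log2\le3\eta^2m_t$. Hence $t\ge m_t>N^4/5$, which proves (a). If $n\le\sqrt N$, every edge is at least $1/(2n)\ge2\eta$. Then $m_t=0$, and no such round exists.

A maximum-margin convex combination of stumps has $|F|\ge1/(2n)>\eta$ on every example, so Lemma 6 bounds its error from below directly.

Finally, let $F$ minimize $L+\kappa\|w\|_1$, where the norm omits $w_0$. The optimality conditions bound every edge at $F$ by $\kappa'=\kappa/L(F)$, so $\kappa'\ge\eta$. They also show that $F$ minimizes the convex function $\log L+\kappa'\|w\|_1$. The best constant has loss at most $8n/\sqrt M\le n/8$. Thus $L(F)\le\frac n8e^{-\eta\|w\|_1}$, whereas small test error would give $L(F)\ge\frac n4e^{-\eta\|w\|_1}$. □

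### 5.3 Is the Intercept Needed?

Theorems 3 and 4 show that a large intercept does not suffice without later overshoots. Conversely, large steps do not suffice without the intercept.

Let $k=8b$, and let $f$ be the list of Lemma 5 with $r=1$. Draw its variables from a distribution under which every stump has edge at most $2^{-b}$, and append $N$ independent uniform bits. Theorem 2 applies here too.

**Theorem 5.** *Boost stumps on $n$ examples from this distribution, starting from $F_0=0$, with $\alpha_t$ any function of $\varepsilon_1,\dots,\varepsilon_t$. Count the constant as a feature, and break ties between features by a uniformly random ranking. With probability at least $1-(k+1)(T/N+n2^{-b})$, all of $F_0,\dots,F_T$ have test error at least $\frac12(1-2^{-b})$.*

*Proof.* The run sees a feature $j$ only through its column $(y_i(2x_{ij}-1))_{i\le n}$. The $N$ irrelevant columns are uniform, and independent of each other and of the remaining $k+1$ columns. Each of those $k+1$ is within total variation distance $n2^{-b}$ of uniform.

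Fix one of them, $j$, and consider the run restricted to $j$ and the irrelevant features. If column $j$ were uniform, the $N+1$ columns would be exchangeable. So this run uses $j$ within $T$ rounds with probability at most $T/N+n2^{-b}$. If $j$ is the first of the $k+1$ features that the full run uses, then the restricted run uses it in the same round. By a union bound, with the stated probability the full run uses only irrelevant features. Its prediction on a test point is then independent of the label, and each label has probability at least $\frac12(1-2^{-b})$. □

With $N=2^b$, this leaves standard AdaBoost at chance level for exponentially many rounds and examples, at every learning rate.

## 6 Conclusion

We showed that the step size decides which problems AdaBoost solves efficiently. With learning rate at most 1, the margin of the target governs its worst-case running time. With a large intercept and a learning rate just above 1, only the covering time and the margin of the core enter the bound. For decision lists the gap is exponential, in rounds and in examples. This supports the intuition behind AR-Boost, although the benefit comes from covering and not from hypotheses with error above $\frac12$.

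The results have limits. They use an exact weak learner and a decaying overshoot, and the lower bounds do not cover confidence-rated or totally corrective updates. The initial overshoot is exponential in the covering time, so example weights must be stored as logarithms. Long steps are unavoidable: on the truth table in Lemma 5, any vote with loss below $\frac12$ has $\sum_t|\alpha_t|\ge2^b\log2$. We prove nothing about robustness to label noise, the remaining claim made for AR-Boost in the binary case. That question and the behavior of learning rates above $\frac32$ remain open.

## Appendix

### A Proof for Lemma 2

All rounds $s\le t$ are mixed, and $\lambda_s\ge q^s\lambda\ge40R\ell$. The function $G_s$ takes a single value $c_s$ on $U_s$. Both labels occur there, so $2\le e^{c_s}+e^{-c_s}\le C_s\le n$. In particular, $|c_s|\le\ell$. For $1\le s\le t$, (2) gives
$$e^{a_s-\lambda_{s-1}}\le\frac{2\cosh a_s}{\cosh\lambda_{s-1}}=\frac{2C_{s-1}}{C_s}\le n .$$
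Therefore
$$\lambda_{s-1}\le a_s\le\lambda_{s-1}+\ell.\tag{5}$$
It follows that $\lambda_s-\ell\le\frac12(\lambda_{s-1}-\ell)$, which proves (b).

On $U_s$ we have $F_s=c_s+(-1)^s\lambda_s$. Call an example of $U_s$ *light* if its label is $(-1)^s$, and *heavy* otherwise. The light examples share one value of $y_iF_s(x_i)$, which is within $\ell$ of $\lambda_s$. The heavy examples have $y_iF_s(x_i)\le-\lambda_s+\ell$.

We prove (c), (d) and (a) in this order, by induction on $t$. Let $i\in U_{s-1}\setminus U_s$ with $s\le t$. By the induction hypothesis, $i$ is light in $U_{s-1}$, and $h_s$ classifies it correctly. By (5),
$$\begin{aligned}y_iF_t(x_i)&\ge(\lambda_{s-1}-\ell)+(\lambda_{s-1}+\lambda_s)-\sum_{j=s+1}^t(\lambda_{j-1}+\lambda_j+\ell)\\&=\lambda_t+2\lambda_{s-1}-2\sum_{j=s+1}^t\lambda_j-(t-s+1)\ell .\end{aligned}$$
By (b), $\sum_{j=s+1}^t\lambda_j\le\frac12\lambda_{s-1}+(t-s)\ell$. This proves (c).

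Since $\lambda_{s-1}-3t\ell\ge3\ell$, the examples outside $U_t$ weigh at most $ne^{-\lambda_t-3\ell}$ in total. This proves (d).

Now compare the weights in round $t+1$. By (d), one light example outweighs all examples outside $U_t$. One heavy example weighs at least $e^{\lambda_t-\ell}>ne^{-\lambda_t+\ell}$, so it outweighs all light and outside examples together.

The constant $(-1)^{t+1}$ is correct on every heavy example, so $h_{t+1}$ must be too. Among the classifiers with this property, $h_{t+1}$ is correct on the largest number of light examples. Since $H$ is closed under negation, the set $U_t\setminus U_{t+1}=\{i\in U_t:h_{t+1}(x_i)=(-1)^t\}$ is a largest set $A\cap U_t$ whose labels all equal $(-1)^t$. This proves (a). □

### B Proof for Lemma 3

Let $n_+$ and $n_-$ be the class sizes. The whole cube is of type (i), so $n_+/n_-\in[M/16,16M]$. Let $\beta_0=F_0$. If $e^{2\beta_0}\in[M/16,16M]$, take $\tau=0$.

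Suppose $e^{2\beta_0}>16M$. We maintain the invariant that $F_t$ equals a constant $\beta_t$ on $B$ and on all negative examples, and that $F_t\ge\beta_t$ on all positive examples.

While $e^{2\beta_t}>16M$, the negative examples have a strict weighted majority in every subcube of type (i). An optimal tree labels each leaf by its weighted majority. Every point of $B$ lies in a leaf of type (i). Every negative example lies in such a leaf or in a leaf without positive examples. So $h_{t+1}=-1$ on $B$ and on all negative examples, and the invariant persists with $\beta_{t+1}=\beta_t-\alpha_{t+1}$.

In such a round, the total weight is at most $2n_-e^{\beta_t}$. The mistakes of $h_{t+1}$ include the positive examples in $B$, which weigh at least $\frac14n_+e^{-\beta_t}$. Hence $e^{2a_{t+1}}\le8e^{2\beta_t}n_-/n_+$. Because the run is conservative, $e^{2\beta_{t+1}}\ge n_+/(8n_-)\ge M/128$. Let $\tau$ be the first time at which $e^{2\beta_\tau}\le16M$, or $\infty$ if there is none.

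If $e^{2\beta_0}<M/16$, exchange the roles of the two classes and stop when $e^{2\beta_\tau}\ge M/16$. The same argument gives $e^{2\beta_\tau}\le8n_+/n_-\le128M$.

Whenever $\tau<\infty$, the value $\beta=\beta_\tau$ thus satisfies $e^{2\beta}\in[M/128,128M]$, and $y_iF_\tau(x_i)\ge y_i\beta$ for all $i$. Therefore
$$L_\tau\le n_+e^{-\beta}+n_-e^{\beta}\le n\sqrt{128/M}+\frac{16n}M\sqrt{128M}\le\frac{200n}{\sqrt M}.\qquad\square$$

### C Proof for Lemma 5

Split the variables into $b$ blocks of size $8r^2$. Let $f(x)=(-1)^j$ if block $j$ is the first nonzero block, and let $f(0)=(-1)^{b+1}$. Suppose the margin $\gamma$ is positive. By the minimax theorem, some convex combination $F$ of trees satisfies $fF\ge\gamma$ everywhere. It is a polynomial of degree at most $r$, with $|F|\le1$ on the cube.

Suppose $x$ vanishes on blocks $1,\dots,j$ and $f(x)=(-1)^{j+1}$. Let $V=|F(x)|$. Form $x'$ by filling block $j$ with independent bits of mean $z$, and let $g(z)=f(x)\,\mathsf E[F(x')]$. This is a polynomial of degree at most $r$, with $g(0)=V$. Every nonzero filling reverses the sign of $F$. So at $z=3/(16r^2)$ we have $g(z)\le(1-z)^{8r^2}V\le V/4$.

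Hence $|g'|\ge4r^2V$ somewhere in $[0,1]$. Markov's inequality for polynomials states that $\max_{[0,1]}|g'|\le2r^2\max_{[0,1]}|g|$. So some filling has $|F(x')|\ge2V$. This filling is nonzero, so $f(x')=(-1)^j$, and $x'$ vanishes on blocks $1,\dots,j-1$. Starting from $x=0$ and repeating for $j=b,\dots,1$ gives $2^b\gamma\le1$. □

### D Proof for Lemma 6

On level $i$ we have $F=S_i+X_i$, where
$$S_i=w_0-\sum_{1\le j<i}w_j+w_i,\qquad X_i=\sum_{j>i}w_j(2x_j-1).$$
The variable $X_i$ is symmetric. It has variance $\sigma_i^2=\sum_{j>i}w_j^2$ and fourth moment at most $3\sigma_i^4$. If $\sigma_i>0$, the Paley–Zygmund inequality gives $\Pr[X_i>\sigma_i/2]=\Pr[X_i<-\sigma_i/2]\ge\frac3{32}$.

Call level $i$ *good* if the error conditioned on it is below $\frac3{32}$. Then $(-1)^iS_i\ge\sigma_i/2$, and this also holds when $\sigma_i=0$. Every level has probability at least $2/(k(M+1))$. So for $c=3/(1600(M+1))$, fewer than $k/100$ levels are not good.

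If $i$ and $i+1$ are both good, then
$$\sigma_{i+1}\le|S_i|+|S_{i+1}|=|S_{i+1}-S_i|=|w_{i+1}-2w_i|\le\sqrt{5(w_i^2+w_{i+1}^2)}.\tag{6}$$
Hence $\sigma_{i+1}^2\le\frac56\sigma_{i-1}^2$. At least $k/5$ of the pairs $(2,3),(4,5),\dots,(\frac k2-2,\frac k2-1)$ consist of good levels. Thus $\sigma:=\sigma_{k/2}\le(5/6)^{k/10}\sigma_1$.

For $k/2<i<k$ we have $|S_{i+1}-S_i|\le3\sigma$. Some two consecutive levels above $k/2$ are good, and there (6) gives $|S_i|\le3\sigma$. So $|S_i|\le3k\sigma$ for all $i>k/2$. By Cauchy–Schwarz, $|X_i|\le\sqrt{k+N}\,\sigma$ on these levels. Therefore
$$|F|\le\big(3k+\sqrt{k+N}\big)(5/6)^{k/10}\sum_{j\ge2}|w_j|$$
on every level above $k/2$. Since $(5/6)^{k/10}\le N^{-2.6}$, the factor in front of the sum is at most $N^{-2}$ for large $k$. □
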